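# Exact $\mathcal C^{1,1}$ Storage Functions for Nonlinear Systems Without Singular Lossless Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentiable storage functions certify the $\mathcal L_2$-gain or passivity of a nonlinear system. The classical converse theorems either assume differentiability or settle for a nonsmooth function. This paper proves that a locally bounded storage function can be replaced by one with a Lipschitz gradient, without changing the supply rate. The dynamics and supply rate are arbitrary $\mathcal C^2$ functions, and the result holds on compact sets of states and inputs. The one further hypothesis is that no lossless trajectory, possibly with chattering inputs, is singular, which is a nonlinear form of controllability. If singular trajectories also have bounded diameter, one function serves on the entire state space. Both conditions hold for feedback linearizable systems. Under these hypotheses, exact converses follow for the Hamilton–Jacobi inequality, for small-signal gain, and, on compact sets, for passivity in normal form. Examples show that $\mathcal C^{1,1}$ cannot be improved to $\mathcal C^2$ and that the controllability hypothesis cannot be dropped.

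## I. INTRODUCTION

The $\mathcal L_2$-gain and passivity are the two basic quantities of input-output stability theory. For a controllable linear system, the Kalman–Yakubovich–Popov (KYP) lemma characterizes both exactly: the property holds if and only if a quadratic storage function certifies it.

For nonlinear systems, only one direction carries over easily. A differentiable solution of the Hamilton–Jacobi inequality (HJI) bounds the gain [2], and similar conditions certify passivity [3], [4]. In the other direction, Willems' construction [5] gives a storage function that may be discontinuous. One then either assumes that it is differentiable [2]–[4] or interprets the inequality weakly [6]. Rosier and Sontag [7] showed that the gap is real, since an input-affine system may have a continuous storage function but no differentiable one with the same gain. They also showed that smoothing away from the origin is possible if the gain is increased.

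This gap matters for computation. Strong, Lavaei and Bridgeman [1] write the HJI as a linear matrix inequality (LMI) and search for continuous piecewise affine (CPA) solutions by convex optimization. Such a search approximates the gradient of a storage function. It is therefore natural to ask whether the true gain has a certificate with a Lipschitz gradient.

The closest results come from weak KAM theory. For Tonelli Hamiltonians, critical subsolutions can be taken $\mathcal C^1$ [8] and even $\mathcal C^{1,1}$, as Bernard proved [9]; see [10] for noncompact spaces. Applied to the HJI, these results need unbounded inputs and as many independent inputs as states, which already excludes the pendulum of [1]. Bernard and Zavidovique [11] treat more general costs, but in discrete time.

This paper proves an exact $\mathcal C^{1,1}$ converse theorem for underactuated systems and arbitrary $\mathcal C^2$ supply rates. On compact sets, controllability of the linearization is needed only along lossless trajectories, the bounded motions on which the net supplied energy stays bounded. A global version needs, in addition, a bound on the diameter of singular trajectories. For example, if an input-affine system on $\mathbb R^n$ is feedback linearizable and reachable from the origin, then its gain is at most $\gamma$ if and only if the HJI has a nonnegative $\mathcal C^{1,1}$ solution on $\mathbb R^n$ that vanishes at the origin.

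## II. PRELIMINARIES

The closed ball with center $c$ and radius $r$ is $B_r(c)$. A function is $\mathcal C^{1,1}$ if its gradient is locally Lipschitz. Second differences are written
$$\Delta^2J(x;e)=J(x+e)+J(x-e)-2J(x).$$

### A. Storage Functions and $\mathcal L_2$-gain

Let $X\subset\mathbb R^n$ and $U\subset\mathbb R^m$ be open. Consider the system $\dot x=F(x,u)$ with supply rate $s(x,u)$, where $F,s\in\mathcal C^2(X\times U)$. Unless stated otherwise, inputs are measurable with values in a compact subset of $U$. The *supply* of a trajectory is $\int s\,dt$.

**Definition 1** (*Storage function* [5]). A storage function is a locally bounded $V_0:X\to[0,\infty)$ such that
$$V_0(x(T))-V_0(x(0))\le\int_0^Ts(x,u)\,dt$$
for every trajectory in $X$ with piecewise constant input.

The goal is a function $V\in\mathcal C^{1,1}$ satisfying
$$\nabla V(x)^\top F(x,u)\le s(x,u).\tag{1}$$

The main special case is
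$$\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad s=\tfrac12(\gamma^2|u|^2-|y|^2),\tag{2}$$
with $f,g,h\in\mathcal C^2$, $f(0)=0$, $h(0)=0$ and $\gamma>0$. Its *gain is at most $\gamma$* if every trajectory from $x(0)=0$ has nonnegative supply. Requiring (1) for all $u\in\mathbb R^m$ gives the HJI
$$\nabla V^\top f+\tfrac1{2\gamma^2}|g^\top\nabla V|^2+\tfrac12|h|^2\le0,\tag{3}$$
which is the Schur complement of the LMI used in [1].

### B. Relaxed Trajectories

Let $Q\subset U$ be compact. A *relaxed trajectory* with inputs in $Q$ is a curve $x(t)$ and a measurable family of probability measures $\mu_t$ on $Q$ such that $\dot x=\int F(x,u)\,d\mu_t$. Its supply is $\iint s\,d\mu_t\,dt$. Ordinary trajectories correspond to point masses.

**Definition 2** (*Lossless*). A relaxed trajectory is lossless if it is defined on $\mathbb R$, stays in a compact subset of $X$, and its supply over intervals is bounded above uniformly.

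**Definition 3** (*Singular*). A relaxed trajectory on a nondegenerate interval is singular if there is a nonzero solution of $\dot p=-\int F_x^\top p\,d\mu_t$ such that, for almost every $t$,
$$F_u^\top p=0\quad\text{and}\quad F^\top p=0\qquad\mu_t\text{-almost everywhere}.$$

The first equality says that the linearization along the trajectory is uncontrollable. The second says that it remains so when the speed along the trajectory can also be varied. An equilibrium is singular exactly when its linearization $(A,B)$ is uncontrollable.

**Lemma 1** ([12, Ch. IV, VI]). On a compact time interval, any sequence of relaxed trajectories in a compact subset of $X\times U$ has a subsequence converging to a relaxed trajectory. Here $x$ converges uniformly and $dt\otimes\mu_t$ converges weakly. Every relaxed trajectory is such a limit of trajectories with piecewise constant inputs.

Two consequences are used repeatedly. First, limits of singular trajectories are singular: normalize $p$ at one time and pass to the limit in its linear equation. Second, if a storage function exists, the supply of relaxed trajectories in a given compact set is bounded below, independently of their length.

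Multiplying $F$ and $s$ by a smooth positive function $\chi(x)$ only reparametrizes time. It preserves storage functions and lossless trajectories. It also preserves singular trajectories, because the extra term $\nabla\chi\,F^\top p$ in the equation for $p$ vanishes.

### C. Semiconcave Functions and Convex Envelopes

A continuous function $J$ on a ball is *semiconcave* if $\Delta^2J(x;e)\le C|e|^2$ for small $e$. It is *semiconvex* if $-J$ is semiconcave. A bounded family with a common constant $C$ is locally equi-Lipschitz. A function that is locally both semiconcave and semiconvex is $\mathcal C^{1,1}$ [13, Ch. 2 and Cor. 3.3.8].

If $G:\mathbb R^n\to\mathbb R$ is continuous and $G(x)/|x|\to\infty$ as $|x|\to\infty$, then its convex envelope satisfies $\operatorname{conv}G(x)=\mathbb E\,G(Z)$ for some finitely valued random vector $Z$ with mean $x$ [14, Ch. X].

## III. MAIN RESULTS

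This section first constructs $\mathcal C^{1,1}$ storage functions, globally and on compact sets. The construction is then applied to $\mathcal L_2$-gain, passivity and approximation.

### A. Storage Functions with Lipschitz Gradients

**Theorem 1.** Let $X=\mathbb R^n$ and let $Q\subset U$ be compact. Suppose that, among relaxed trajectories with inputs in $Q$,

- **(H1)** no lossless trajectory is singular, and
- **(H2)** for some $r\ge0$, the image of every singular trajectory has diameter at most $r$.

Let $V_0$ be a storage function, and let $\alpha_\pm\in\mathcal C^2$ satisfy $0\le\alpha_-\le V_0\le\alpha_+$. Then there is $V\in\mathcal C^{1,1}$ with $\alpha_-\le V\le\alpha_+$ that satisfies (1) on $\mathbb R^n\times Q$.

The proof first builds a semiconvex storage function, using the known principle that value functions are semiconcave in the absence of singular minimizers [15]. It then takes the largest storage function below $\alpha_+$ that becomes convex when a fixed function $\Theta$ is added. The main point is that this function is also semiconcave, as happens for ordinary convex envelopes [16]. Convexification splits optimal trajectories into random trees, and a perturbation must be steered to zero along all branches at once. This is done with a conditional Gramian, an idea related to Peng's work on stochastic controllability [17].

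*Proof.* **Step 1: Normalization.** Choose a compact $Q'\subset U$ with $Q$ in its interior. After multiplying $F$ and $s$ by a positive function, assume $|F|\le\frac12$ on $\mathbb R^n\times Q'$. Add a speed input by setting
$$w=(u,\lambda)\in W=Q'\times[\tfrac12,2],\qquad \hat F=\lambda F,\qquad \ell=\lambda s.$$
Let $\rho(w)$ be the distance from $w$ to the complement of $W$. Let $b(w)\ge0$ be smooth with zero set $Q\times\{1\}$.

Let $\varphi_t(x,w)$ be the flow of $\hat F$ for constant $w$. For a $\mathcal C^2$ function $\psi$, write
$$\psi^t(x,w)=\int_0^t\psi(\varphi_\tau(x,w),w)\,d\tau .$$
Then $\varphi_\delta=x+\hat F^\delta$. On compact sets, $\delta^{-1}\psi^\delta$ is bounded in $\mathcal C^2$ uniformly in $\delta\le1$, and it tends to $\psi$ in $\mathcal C^1$ as $\delta\to0$. All time steps $\delta$ below have the form $2^{-i}$.

**Step 2: A Gramian bound.** Fix $c\in\mathbb R^n$ and put $N=B_{r+3}(c)$. A *chain* with step $\delta$ and integer horizon $T$ is a sequence
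$$x_0,z_0,w_0,\ x_1,z_1,w_1,\ \dots,\ x_\sigma,z_\sigma$$
with $x_0\in B_1(c)$, $\sigma\le T/\delta$, and
$$z_j\in N,\qquad x_{j+1}=\varphi_\delta(z_j,w_j)\qquad(j<\sigma).$$
It is *stopped* if $\sigma<T/\delta$ and $z_\sigma\in N$. Its jumps are $d_j=z_j-x_j$, and $d^*=\max_{j\le\sigma}|d_0+\dots+d_j|$. Define
$$A_j=\partial_x\varphi_\delta(z_j,w_j),\quad B_j=\delta^{-1}\partial_w\varphi_\delta(z_j,w_j),\quad \Phi_0=I,\quad\Phi_{j+1}=A_j\Phi_j,$$
$$\Gamma_j=\mathbf 1_{\rm stopped}\,I+\sum_{j\le i<\sigma}\delta\rho(w_i)\,\Phi_{i+1}^{-1}B_iB_i^\top\Phi_{i+1}^{-\top}.\tag{4}$$
The matrices $B_j$, $\Phi_j^{\pm1}$ and $\Gamma_j$ are bounded in terms of $c$ and $T$ alone.

*Claim.* For every $R$ there are $T$, $C$ and $\delta_0$ such that every chain with horizon $T$ and step $\delta\le\delta_0$, and every unit vector $p$, satisfy
$$\sum_{j<\sigma}\ell^\delta(z_j,w_j)+C\Big(\delta\sum_{j<\sigma}b(w_j)+d^*+p^\top\Gamma_0p\Big)\ge R.\tag{5}$$

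Suppose not, and fix $T$. There are chains violating (5) with $\delta\to0$ and $C\to\infty$. The first sum is bounded below, so the bracket tends to zero. In particular, these chains are eventually not stopped.

Put $p_j=\Phi_j^{-\top}p$. Then
$$z_j=x_0+\sum_{i<j}\hat F^\delta(z_i,w_i)+O(d^*),\qquad p_{j+1}=A_j^{-\top}p_j,$$
$$p^\top\Gamma_0p=\sum_{j<\sigma}\delta\rho(w_j)|B_j^\top p_{j+1}|^2.$$
Assign index $j$ to time $j\delta$. Along a subsequence, $\sigma\delta$ converges, the interpolated $z_j$ and $p_j$ converge uniformly, and the inputs converge weakly as measures. The limit is a relaxed trajectory of $\hat F$ in $N$ with supply at most $R$, together with a nonzero solution $p(t)$ of its adjoint equation. It satisfies
$$\iint\big(b+\rho\,|\hat F_w^\top p|^2\big)\,d\mu_t\,dt=0.$$
Thus $\mu_t$ is carried by $Q\times\{1\}$, where $\rho>0$ and $\hat F_w=[F_u\ \ F]$. The limit is therefore a singular trajectory of $F$. It either has length $T$ or ends on $\partial N$, and (H2) excludes the second case.

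So for every $T$ there is a singular trajectory in $N\times Q$ of length $T$ and supply at most $R$. Supplies in $N\times Q$ are bounded below by a constant $-D$, so the supply on every subinterval is at most $R+2D$. Center these trajectories at time zero and let $T\to\infty$. Lemma 1 yields a lossless singular trajectory, contradicting (H1). This proves the claim.

The hypotheses are symmetric under time reversal, so the claim also holds for $-\hat F$. From now on, let $c$ range over $n^{-1}\mathbb Z^n$; the open unit balls about these points cover $\mathbb R^n$. Put $D_c=\max_{B_{r+4}(c)}\alpha_+$. Let $C_c$ be a constant for which (5) holds with $R=D_c+2$ in both time directions.

Choose a smooth $\Lambda(x)\ge0$ with $\Lambda\ge C_c$ on each $B_{r+4}(c)$, and set $L=\ell+\Lambda b$. For the horizon given by the claim and all small $\delta$,
$$\sum_{j<\sigma}L^\delta(z_j,w_j)+C_c\big(d^*+p^\top\Gamma_0p\big)\ge D_c+2.\tag{6}$$
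Since $L\ge\ell$, $V_0$ is a storage function for $(\hat F,L)$. Below, $C$ denotes constants that may depend on $c$, but not on $\delta$, $x_0$ or the iteration index $k$.

**Step 3: A semiconvex storage function.** Define
$$J^0=-\alpha_-,\qquad J^{k+1}(x)=\min\Big\{-\alpha_-(x),\ \min_{w\in W}\big[L^\delta(x,w)+J^k(\varphi_\delta(x,w))\big]\Big\}.$$
By induction, these functions are continuous, nonincreasing in $k$, and at least $-V_0$.

Fix $k$ and $x_0\in B_1(c)$. Build a chain without jumps by taking $w_j$ to be a minimizer in the definition of $J^{k-j}(x_j)$. End it at the first $j$ for which $x_j\notin N$, or $j=T/\delta$, or $J^{k-j}(x_j)=-\alpha_-(x_j)$. Then
$$\sum_{j<\sigma}L^\delta(x_j,w_j)=J^k(x_0)-J^{k-\sigma}(x_\sigma)\le D_c,$$
so (6) gives $\Gamma_0\succeq C_c^{-1}I$.

For small $e,\eta\in\mathbb R^n$, restart from $x_0+e$ with the inputs $w_j+v_j$, where
$$v_j=-\rho(w_j)B_j^\top\Phi_{j+1}^{-\top}\eta.\tag{7}$$
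These inputs lie in $W$ because $|v_j|\le C\rho(w_j)|\eta|$. Let $\Psi(e,\eta)$ be the state after $\sigma$ steps, and let $S(e,\eta)$ be the accumulated sum of $L^\delta$. By the discrete Gronwall inequality, both are uniformly bounded in $\mathcal C^2$ on a fixed neighborhood of zero. Moreover,
$$J^k(x_0+e)\le S(e,\eta)+J^{k-\sigma}(\Psi(e,\eta)),$$
with equality at $(0,0)$.

If the chain is stopped, take $\eta=0$ and bound $J^{k-\sigma}$ by $-\alpha_-$, with equality at $x_\sigma$. Otherwise $\partial_\eta\Psi(0,0)=-\Phi_\sigma\Gamma_0$ has a uniformly bounded inverse. The implicit function theorem then gives $\eta(e)$, uniformly bounded in $\mathcal C^2$ on a fixed neighborhood of zero, with $\Psi(e,\eta(e))=x_\sigma$. In both cases a function with uniformly bounded Hessian touches $J^k$ from above at $x_0$. Hence $\Delta^2J^k(x_0;e)\le C|e|^2$ for small $e$.

Let $k\to\infty$, and then let $\delta\to0$ along a subsequence that converges locally uniformly. Call the limit $-V_1$. Then $V_1$ is locally semiconvex, $\alpha_-\le V_1\le V_0$, and
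$$V_1(\varphi_t(x,w))-V_1(x)\le L^t(x,w).\tag{8}$$
Inequality (8) follows for dyadic $t$ by iterating the one-step inequality, and for all $t\ge0$ by continuity.

**Step 4: The convexified iteration.** In Steps 4 and 5, replace $\hat F$ by $-\hat F$ in the definitions of $\varphi$, $L^\delta$ and chains. Then (8) reads $V_1\le L^t+V_1\circ\varphi_t$.

Put $M_c=2C_c^2+4C_c$. Choose a smooth function $\Theta$ such that

- $D^2\Theta\succeq I$ everywhere,
- $D^2\Theta\succeq M_cI$ on each $B_{r+5}(c)$, and
- $V_1+\Theta$ is convex.

One can take $\Theta=\theta(|x|^2)$ with $\theta'$ increasing and sufficiently large. Define
$$G^0=\alpha_+,\qquad J^k=\operatorname{conv}(G^k+\Theta)-\Theta,$$
$$G^{k+1}=\min\Big\{\alpha_+,\ \min_{w\in W}\big[L^\delta+J^k\circ\varphi_\delta\big]\Big\}.$$
By induction, these functions are continuous and nonincreasing in $k$, and $0\le V_1\le J^k\le G^k\le\alpha_+$.

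Fix $k$ and $x_0\in B_1(c)$, and build a random chain as follows. Given $x_j$, draw $z_j$ from a finitely valued law with mean $x_j$ that realizes $\operatorname{conv}(G^{k-j}+\Theta)(x_j)$. End the chain if $z_j\notin N$, or $j=T/\delta$, or $G^{k-j}(z_j)=\alpha_+(z_j)$. Otherwise let $w_j$ be a minimizer in the definition of $G^{k-j}(z_j)$. The resulting probability space is finite. Let $\mathcal F_j$ be generated by $z_0,\dots,z_{j-1}$, and set $d_j=0$ for $j>\sigma$.

Since $\mathbb E[d_j\mid\mathcal F_j]=0$,
$$J^k(x_0)=\mathbb E\Big[\sum_{j<\sigma}L^\delta(z_j,w_j)+\sum_{j\le\sigma}E_j+G^{k-\sigma}(z_\sigma)\Big],$$
where $E_j=\Theta(z_j)-\Theta(x_j)-\nabla\Theta(x_j)^\top d_j$. Because $x_j\in B_{r+4}(c)$, Taylor's formula gives $E_j\ge\frac12M_c\min\{|d_j|^2,|d_j|\}$. With $a=\mathbb E\sum_j\min\{|d_j|^2,|d_j|\}$, it follows that
$$\mathbb E\sum_{j<\sigma}L^\delta(z_j,w_j)\le D_c-\tfrac12M_ca.\tag{9}$$

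Split each $d_j$ into its parts on $\{|d_j|\le1\}$ and $\{|d_j|>1\}$, and subtract their conditional means. Doob's $L^2$ inequality for the first parts and the triangle inequality for the second give $\mathbb E\,d^*\le2\sqrt a+2a$. Hence
$$C_c\,\mathbb E\,d^*\le1+\tfrac12M_ca.$$
Taking expectations in (6) and using (9) now yields
$$\mathbb E\,\Gamma_0\succeq C_c^{-1}I.\tag{10}$$

**Step 5: The second-order bound.** For small $e$, put $\eta=(\mathbb E\,\Gamma_0)^{-1}e$ and define $v_j$ by (7). For $j\le\sigma$, set
$$\xi_j=\Phi_j\,\mathbb E[\Gamma_j\mid\mathcal F_j]\,\eta,\qquad \zeta_j=\Phi_j\,\mathbb E[\Gamma_j\mid\mathcal F_{j+1}]\,\eta.$$
These are the perturbations of $x_j$ and $z_j$. By (10), $|\xi_j|,|\zeta_j|\le C|e|$ and $w_j\pm v_j\in W$.

The matrix $\Phi_j$ is $\mathcal F_j$-measurable. On $\{j<\sigma\}$, the difference $\Gamma_j-\Gamma_{j+1}$ is the $j$th summand in (4), which is $\mathcal F_{j+1}$-measurable. Therefore
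$$\xi_0=e,\qquad\mathbb E[\zeta_j\mid\mathcal F_j]=\xi_j,\qquad A_j\zeta_j+\delta B_jv_j=\xi_{j+1}\quad(j<\sigma).\tag{11}$$
Also, $\zeta_\sigma=0$ unless the chain is stopped.

Write $\bar J^i=J^i+\Theta$ and $\bar G^i=G^i+\Theta$. The functions $\bar J^i$ are convex and locally uniformly bounded, so they are locally equi-Lipschitz. Three inequalities hold, with $i=k-j$.

*Jumps.* Jensen's inequality, $\bar J^i\le\bar G^i$ and (11) give
$$\bar J^i(x_j\pm\xi_j)\le\mathbb E[\bar G^i(z_j\pm\zeta_j)\mid\mathcal F_j].$$
Equality holds without the perturbation. Thus
$$\Delta^2\bar J^i(x_j;\xi_j)\le\mathbb E[\Delta^2\bar G^i(z_j;\zeta_j)\mid\mathcal F_j].\tag{12}$$

*Moves.* Let $\bar L=L-\nabla\Theta^\top\hat F$, so that $\bar L^\delta=L^\delta+\Theta-\Theta\circ\varphi_\delta$. For $j<\sigma$, we have $\bar G^i\le\bar L^\delta+\bar J^{i-1}\circ\varphi_\delta$, with equality at $(z_j,w_j)$. The second derivatives of $\bar L^\delta$ and $\varphi_\delta$ are $O(\delta)$. By (11),
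$$\varphi_\delta(z_j\pm\zeta_j,w_j\pm v_j)=x_{j+1}\pm\xi_{j+1}+O(\delta|e|^2).$$
The Lipschitz bound on $\bar J^{i-1}$ then gives
$$\Delta^2\bar G^i(z_j;\zeta_j)\le\Delta^2\bar J^{i-1}(x_{j+1};\xi_{j+1})+C\delta|e|^2.\tag{13}$$

*Endpoints.* If the chain is stopped, $\alpha_++\Theta$ touches $\bar G^{k-\sigma}$ from above at $z_\sigma\in N$. Otherwise $\zeta_\sigma=0$. In both cases,
$$\Delta^2\bar G^{k-\sigma}(z_\sigma;\zeta_\sigma)\le C|e|^2.\tag{14}$$

There are at most $T/\delta$ moves. Combining (12)–(14) and taking expectations gives
$$0\le\Delta^2\bar J^k(x_0;e)\le C|e|^2.$$

Pass to the limit in $k$ and $\delta$ as in Step 3. The limit $V$ of $J^k$ is locally semiconcave and semiconvex, hence $\mathcal C^{1,1}$. It satisfies $V_1\le V\le\alpha_+$, and it satisfies (8) in the original time direction. Differentiating (8) at $t=0$ with $w\in Q\times\{1\}$, where $L=s$, gives (1). ∎

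On compact sets, (H2) is not needed.

**Theorem 2.** Let $K\subset X$ and $Q\subset U$ be compact, and suppose that no lossless relaxed trajectory in $K\times Q$ is singular. Let $V_0$ be a storage function, and let $\alpha_\pm\in\mathcal C^2(X)$ satisfy $0\le\alpha_-\le V_0\le\alpha_+$. Then there is a nonnegative $V\in\mathcal C^{1,1}(\mathbb R^n)$ that satisfies $\alpha_-\le V\le\alpha_+$ on $K$ and (1) on $K\times Q$.

*Proof.* Take a smooth $\chi:\mathbb R^n\to[0,1]$ with compact support in $X$ that equals $1$ near $K$. Take a smooth $\beta(x)\ge0$ with zero set $K$. Consider the system $\chi F$ on $\mathbb R^n$ with supply rate $\chi s+\beta$.

Points where $\chi=0$ are equilibria for every input, and $\{\chi>0\}$ is invariant. Hence $V_0\mathbf 1_{\{\chi>0\}}$ is a storage function for this system, even without $\beta$. It lies between $\chi\alpha_-$ and $\chi\alpha_++(1-\chi)\sup_{\operatorname{supp}\chi}V_0$. All trajectories have diameter at most that of $\operatorname{supp}\chi$, so (H2) holds.

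Suppose the new system has a lossless singular trajectory. The supply due to $\chi s$ is bounded below, so $\int_{\mathbb R}\beta(x(t))\,dt<\infty$. By Lemma 1, its translates to $t=+\infty$ have a lossless singular limit along which $\beta=0$. This limit lies in $K\times Q$, contrary to the hypothesis. Thus (H1) holds, and Theorem 1 applies. ∎

### B. $\mathcal L_2$-gain Analysis

This section starts from input-output inequalities, with no storage function assumed. Theorem 3 covers general supply rates on compact input sets, and Theorem 4 covers the HJI. Let $\mathcal R$ be the set of states reachable from the origin within $X$.

**Theorem 3.** Let $0\in X$ and $0\in U$, and let $F$, $s$ and $Ds$ vanish at $(0,0)$. Suppose that no lossless relaxed trajectory in a compact subset of $\mathcal R\times U$ is singular. Then the following are equivalent.

1. Every trajectory from the origin has nonnegative supply.
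2. For all compact $K\subset\mathcal R$ and $Q\subset U$, some $V\in\mathcal C^{1,1}$ with $V\ge0$ and $V(0)=0$ satisfies (1) on $K\times Q$.

If, in addition, $\mathcal R=\mathbb R^n$ and (H2) holds for $Q$, one may take $K=\mathbb R^n$.

*Proof.* Statement 2 implies statement 1 by integration.

For the converse, let $V_0(x)$ be the infimum of the supplies of trajectories from $0$ to $x$, which is Willems' required supply [5]. It is nonnegative, vanishes at the origin, and satisfies the inequality of Definition 1 on $\mathcal R$.

The origin is a lossless equilibrium, so its linearization is controllable. By the inverse function theorem, each small $x$ is reached in unit time with state and input of size $O(|x|)$. Thus $V_0(x)\le C|x|^2$ near zero.

If an input steers $0$ to $x^*$, its flow maps a small neighborhood of $0$ onto a neighborhood of $x^*$, with bounded supply. Hence $\mathcal R$ is open and $V_0$ is locally bounded. So $V_0\le\alpha_+:=|x|^2\psi(x)$ for some smooth $\psi$ on $\mathcal R$. Apply Theorem 2 to $K\cup\{0\}$, or Theorem 1, with $X=\mathcal R$ and $\alpha_-=0$. ∎

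Taking (2) with $U$ an open ball gives an exact characterization of the *small-signal* gain studied in [1]. In that case only ordinary trajectories need to be checked. Indeed, replacing $\mu_t$ by its mean preserves $x$ and $p$ and does not increase the supply.

In the next theorem, trajectories in (H1) and (H2) are ordinary, with locally square-integrable inputs. Singularity then means $p^\top f=0$ and $p^\top g=0$ along a nonzero adjoint solution.

**Theorem 4.** Consider (2) with $0\in X$ and $U=\mathbb R^m$, and suppose that (H1) holds for trajectories in compact subsets of $\mathcal R$. Then the gain is at most $\gamma$ if and only if, on every compact subset of $\mathcal R$, (3) has a solution $V\in\mathcal C^{1,1}$ with $V\ge0$ and $V(0)=0$. If also $\mathcal R=\mathbb R^n$ and (H2) holds, a single such $V$ solves (3) on all of $\mathbb R^n$.

*Proof.* Sufficiency follows by integration. For necessity, take $V_0$ and $\alpha_+$ from the preceding proof.

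The input set is made compact by a time change, as in [7]. For $\omega=(\omega_0,\omega')\in\mathbb R^{1+m}$, put
$$\tilde F=\omega_0^2f+\omega_0g\omega',\qquad\tilde s=\tfrac12\big(\gamma^2|\omega'|^2-\omega_0^2|h|^2\big),$$
and let $Q$ be the unit sphere. Inequality (1) for $(\tilde F,\tilde s)$ and all $\omega\in Q$ is equivalent to (3).

A constant $\omega$ with $\omega_0\ne0$ generates a time-scaled trajectory of (2) with $u=\omega'/\omega_0$. If $\omega_0=0$, the state is constant and $\tilde s\ge0$. Thus $V_0$ is a storage function for $(\tilde F,\tilde s)$, and it remains to transfer (H1) and (H2).

Given a singular relaxed trajectory of $\tilde F$, put
$$a=\int\omega_0^2\,d\mu_t,\qquad\nu=\int\omega_0\omega'\,d\mu_t.$$
Then $|\nu|^2\le a(1-a)$ and $\dot x=af+g\nu$. Where $a>0$, singularity gives $p^\top g=0$ and $p^\top f=0$. Where $a=0$, the derivatives of $x$ and $p$ vanish.

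Unless $a$ vanishes almost everywhere, the time $\tau=\int a\,dt$ and the input $u=\nu/a$ therefore give a singular trajectory of (2) with the same image. Since $\int|u|^2d\tau\le\int(1-a)\,dt$, its input is locally square-integrable and its supply is no larger. This transfers (H2).

If the relaxed trajectory is lossless, then on every interval $I$,
$$\gamma^2|I|-(\gamma^2+\max|h|^2)\int_Ia\,dt\le C.$$
So $\tau$ ranges over $\mathbb R$, and the new trajectory is lossless. This transfers (H1). Apply Theorem 2 or Theorem 1. ∎

### C. Passivity

Consider the normal form of [4] on $\mathbb R^n$, with output $y$:
$$\dot z=q(z,y),\qquad\dot y=a(z,y)+u.\tag{15}$$
Here $q,a\in\mathcal C^2$ vanish at the origin. Write $f=(q,a)$ and $g=[0\ \ I]^\top$. The *reduced system* is $\dot z=q(z,v)$, with input $v$ and supply rate $-v^\top a(z,v)$.

**Corollary 1.** Suppose that every state of the reduced system is reachable from the origin and that none of its lossless relaxed trajectories is singular. Then $\int_0^Tu^\top y\,dt\ge0$ along all trajectories of (15) from the origin if and only if, on every compact set, some $V\in\mathcal C^{1,1}$ with $V\ge0$ and $V(0)=0$ satisfies
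$$\nabla V^\top f\le0,\qquad g^\top\nabla V=y.$$

*Proof.* Sufficiency follows by integration.

For necessity, let $v$ be smooth with $v(0)=v(T)=0$. The input $u=\dot v-a(z,v)$ produces $y=v$, so $-\int_0^Tv^\top a\,dt=\int_0^Tu^\top y\,dt\ge0$. By bounded approximation in $L^1$, the reduced system has nonnegative supply from the origin for every bounded $v$.

Theorem 3 gives $V_1\in\mathcal C^{1,1}$ with $V_1\ge0$, $V_1(0)=0$ and $\nabla V_1^\top q\le-y^\top a$ on any prescribed compact set. Take $V=V_1(z)+\frac12|y|^2$. ∎

### D. Approximation

A Lipschitz gradient gives approximation rates at the exact supply rate. For Tonelli Hamiltonians, related CPA estimates appear in [18].

**Corollary 2.** Let the hypotheses of Theorem 2 hold on a compact neighborhood of $K$. Then (1) holds on $K\times Q$ up to an additive error of

1. $C\varepsilon$, on each simplex, for a CPA function on any triangulation in $K$ whose simplexes have diameter at most $\varepsilon$ and aspect ratio below a fixed bound;
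2. $Cd^{-2}$ for a polynomial of degree at most $d$.

*Proof.* For statement 1, interpolate the function $V$ of Theorem 2. The gradient error is $O(\varepsilon)$ because $\nabla V$ is Lipschitz.

For statement 2, cut off $V$ away from $K$ and rescale so that $K$ and $\operatorname{supp}V$ lie in $[-\frac12,\frac12]^n$. Expanding $F$ and $s$ about $x$, and using (1) at $x-e$, gives
$$\nabla V(x-e)^\top F(x,u)-s(x,u)\le\big(F_x^\top\nabla V(x)-\nabla_xs\big)^\top e+C|e|^2\tag{16}$$
on $K\times Q$ for small $e$. By boundedness, it holds for all $e\in[-1,1]^n$ after increasing $C$.

Let $T_k$ be the Chebyshev polynomial of odd degree $k$. Let $\kappa(e)$ be proportional to $\prod_i(T_k(e_i)/e_i)^4$, with unit integral on $[-1,1]^n$. We have $|T_k(t)/t|\le\min\{k,1/|t|\}$, and this ratio is at least a constant times $k$ for $|t|\le1/k$. So $\kappa$ has mean zero and variance $O(k^{-2})$ on the cube. The convolution $V*\kappa$ is a polynomial of degree at most $4nk$. Integrating (16) against $\kappa$ proves the claim. ∎

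## IV. EXAMPLES

### A. Pendulum and Triangular Systems

Consider
$$\dot x_i=f_i(x_1,\dots,x_{i+1})\quad(i<k),\qquad\dot x_k=f_k(x,u),$$
where the $x_i$ are vectors and all $\partial f_i/\partial x_{i+1}$ and $\partial f_k/\partial u$ have full row rank. Along a singular trajectory, $F_u^\top p=0$ forces $p_k=0$. The adjoint equation then forces $p_{k-1}=0$, and so on. There are therefore no singular trajectories, and (H1) and (H2) hold for every supply rate.

This class contains the pendulum $\dot x_1=x_2$, $\dot x_2=-\sin x_1-x_2+u$ of [1], with any output. Singularity is unchanged by coordinate changes and invertible feedback. The same conclusion therefore holds for any system that is locally feedback equivalent to a controllable linear one.

### B. No $\mathcal C^2$ Solution at the Exact Gain

Let $f(x)=-x(x-1)(x-3)$ and consider $\dot x=f(x)+u$, $y=f(x)$. Theorem 4 applies on $\mathbb R$. Inequality (3) is infeasible for $\gamma<1$. For $\gamma\ge1$ it reads
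$$|V'+\gamma^2f|\le\gamma^2\theta|f|,\qquad\theta=\sqrt{1-\gamma^{-2}}.$$
Since $\int_0^1f=-\frac5{12}$ and $\int_1^3f=\frac{32}{12}$, every solution with $V(0)=0$ satisfies
$$V(3)\le\gamma^2\int_0^3(\theta|f|-f)\,dx=\tfrac{\gamma^2}{12}(37\theta-27).$$
So $V\ge0$ requires $\theta\ge27/37$. Conversely, for such $\theta$, the choice $V'=\gamma^2(\theta|f|-f)$ gives a nonnegative solution.

The gain is thus exactly $37/\sqrt{640}$. At this gain, every nonnegative solution with $V(0)=0$ has $V'=\gamma^2(\theta|f|-f)$ on $[0,3]$. Its second derivative jumps at $x=1$, so $\mathcal C^{1,1}$ cannot be replaced by $\mathcal C^2$.

### C. A Singular Lossless Trajectory

The examples of [7] have vector fields that are not $\mathcal C^2$. The following polynomial system shows that smooth data do not remove the need for (H1):
$$\dot x_1=-x_1^3+x_2,\qquad\dot x_2=-x_1^5+x_1^3u,\qquad y=x_1^2.$$
The origin is a singular lossless equilibrium. With $a=x_1^3$ and $E=\frac16a^2-\frac14ax_2+\frac12x_2^2$,
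$$\dot E=-\tfrac34x_1^2(a^2-ax_2+x_2^2)+(x_2-\tfrac14a)\,au.$$
Both quadratic forms in $(a,x_2)$ are positive definite, and $|x_1|\le CE^{1/6}$. Away from the origin, therefore,
$$\tfrac d{dt}E^{1/3}\le-c_1x_1^4+c_2x_1^2|u|$$
for some $c_1,c_2>0$. Hence a multiple of $E^{1/3}$ is a continuous storage function for all large $\gamma$.

With $u=0$, trajectories converge to the origin by LaSalle's principle. They are also invariant under the scaling $(x_1,x_2,t)\mapsto(\lambda x_1,\lambda^3x_2,\lambda^{-2}t)$. So the output energy from $(0,\lambda^3)$ is a positive constant times $\lambda^2$. Every continuous storage function near the origin must then satisfy
$$V(0,\lambda^3)-V(0)\ge c_3\lambda^2$$
for some $c_3>0$. No such function is Lipschitz, whatever the value of $\gamma$.

## V. DISCUSSION

When no lossless trajectory is singular, the differentiability assumed in classical converse dissipativity theory can be proved on compact sets, with no increase in gain. If singular trajectories also have bounded diameter, the conclusion extends to the entire state space. The resulting regularity, $\mathcal C^{1,1}$, is optimal.

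Several limits remain. Hypothesis (H1) cannot simply be omitted, but it is not necessary for each individual system, and it excludes uncontrollable linearizations at the origin. The passivity result is restricted to the normal form (15) and to compact sets. The constants come from a compactness argument and are not explicit. Finally, Corollary 2 bounds a residual, and does not by itself give a feasible point of the programs in [1], which need an exact inequality near the origin.
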